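\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Tow}{\operatorname{Tow}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\QED}{\hfill$\blacksquare$\smallskip\par}

\begin{document}

\title{A sharp condition-number threshold for the iteration complexity of SQRT-ISTA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
SQRT-ISTA is an iterative soft-thresholding algorithm for the square-root Lasso. Its known $1/k$ convergence bound involves the smallest residual met along the iteration. We determine the condition numbers for which this dependence can be removed, working in finite dimension, in exact arithmetic and with the stepsize $1/\|A\|^2$. If $A$ is injective with condition number at most $\sqrt2$, the accuracy $\epsilon$ is reached in $O(\epsilon^{-1}\log\epsilon^{-1})$ iterations from every initial guess with non-zero residual. For every $\kappa>\sqrt2$, we construct problems with $O(N)$ unknowns and condition number at most $\kappa$, together with initial guesses, for which the algorithm converges to a minimiser but needs a tower of $N$ exponentials of iterations to reach a fixed accuracy. All data are rational, of bit length polynomial in $N$. With polynomially many unknowns and a larger absolute bound on the condition number, the same happens from the initial guess zero.
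\end{abstract}

\section{Introduction}
\label{intro}

Let $A$ be a real matrix, and suppose that a sparse object $f$ has to be recovered from a noisy measurement $g$ of $Af$. The square-root Lasso of Belloni et al.\ \cite{Belloni} regularises this inverse problem by minimising
\begin{equation}\label{phi}
\Phi_\mu(f)=\|Af-g\|+\mu\|f\|_1 ,
\end{equation}
where $\mu>0$ and $\|\cdot\|$ is the Euclidean norm. Since the residual is not squared, a change of the measurement unit does not affect the choice of $\mu$.

Boccacci, De Mol and Loris \cite{BDL} have analysed, under the name SQRT-ISTA, the iteration
\begin{equation}\label{iter}
f_{k+1}=S_{\tau\mu\sigma_k}\bigl(f_k+\tau A^*(g-Af_k)\bigr),\qquad \sigma_k=\|Af_k-g\| .
\end{equation}
Here $S_t(x)=\sign(x)\max\{|x|-t,0\}$ acts on each component (this operator is called $S_{2t}$ in \cite{BDL}). The scheme, which already appears in \cite{Bunea}, is the ISTA algorithm of \cite{DDD} with a threshold proportional to the residual. The following facts are proved in \cite[Proposition 2 and Theorem 1]{BDL} for $0<\tau<2/\|A\|^2$: the cost $\Phi_\mu(f_k)$ is nonincreasing, the iterates converge, and their limit $f_*$ is a minimiser whenever its residual $\sigma_*$ is positive. If moreover $\tau\le1/\|A\|^2$ and $\sigma_{\min}=\inf_k\sigma_k>0$, then \cite[Proposition 10]{BDL} gives
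\begin{equation}\label{rate}
\Delta_k:=\Phi_\mu(f_k)-\min\Phi_\mu\le\frac{\|f_0-f_*\|^2}{2\tau\sigma_{\min}\,k}.
\end{equation}

This resembles the classical bound for ISTA, but $\sigma_{\min}$ depends on the whole trajectory. It is pointed out in \cite{BDL} that the algorithm can stall at a point of zero residual, and that one does not expect vanishing residuals in a properly regularised problem. This raises a natural question. When the iterates do converge to a minimiser with a sizeable residual, can $\sigma_{\min}$ be replaced in (\ref{rate}) by a quantity such as $\min\{\sigma_0,\sigma_*\}$? Failing that, is there a reasonable bound in terms of the number of bits in the data?

We show that, for $\tau=1/\|A\|^2$, the answer changes at the condition number $\sqrt2$. Put $\Tow(0)=1$ and $\Tow(N+1)=2^{\Tow(N)}$.
\begin{itemize}
\item Let $A$ be injective with condition number at most $\sqrt2$, and let $\sigma_0>0$. Then the algorithm converges to a minimiser, and any accuracy $\epsilon\le\sigma_0$ is reached after $O((R/\epsilon)\log(2R/\epsilon))$ iterations, where $R=\max\{\sigma_0,\sigma_*\}$. Strictly below $\sqrt2$, the proposed replacement of $\sigma_{\min}$ is valid up to a factor depending only on the condition number (Theorem \ref{upper}).
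\item For every $\kappa>\sqrt2$, there are problems with $O(N)$ unknowns and condition number at most $\kappa$ on which the algorithm, from a suitable initial guess, converges to a minimiser but needs more than $\Tow(N)$ iterations to reach a fixed accuracy. Here $\sigma_0$ and $\sigma_*$ are of order one, while $0<\sigma_{\min}\le2^{-\Tow(N)}$ (Theorem \ref{lower}).
\item With polynomially many unknowns and a larger absolute bound on the condition number, this also happens for $f_0=0$. The cost then stays above twice its minimum for $\Tow(N)$ iterations (Theorem \ref{zero}).
\end{itemize}
In both constructions the data are rational, with total bit length polynomial in $N$. This restriction matters, because with arbitrary real data one can produce long delays merely by starting close to a stalling trajectory. Our examples show that no fixed number of exponentials of the input length bounds the iteration count, even when all the hypotheses of (\ref{rate}) hold.

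Several earlier works are related to ours. Li et al.\ \cite{Li} prove local linear convergence of a proximal-gradient method with line search for (\ref{phi}), under statistical assumptions that keep the iterates away from zero residual. Stalling is a familiar defect of other majorisation schemes, such as the Weiszfeld algorithm \cite{Kuhn} and some forms of iteratively reweighted least squares \cite{Aravkin}. The closest predecessor of our construction is due to Du et al.\ \cite{Du}. They obtain an exponential lower bound for gradient descent on a nonconvex function by chaining saddle points, so that the time spent near one of them shrinks the coordinate needed to leave the next. We borrow this idea, as well as the classical fact that leaving a degenerate equilibrium takes a time that is a negative power of the initial offset. In our case the cost is convex, and the equilibria belong to the dynamics of the \emph{direction} of $f_k-A^{-1}g$. We are not aware of an earlier lower bound on the length of convergent runs of (\ref{iter}).

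Section \ref{main} contains the upper bound, the construction and the analysis of its iterates. Section \ref{ext} adapts the construction to the initial guess zero, and Section \ref{concl} discusses the scope of the results.

\section{Iteration complexity of SQRT-ISTA}
\label{main}

Multiplying $A$, $g$ and $\mu$ by $\sqrt\tau$ and replacing $\tau$ by $1$ leaves the iterates unchanged, and multiplies all costs and residuals by $\sqrt\tau$. In the proofs we therefore take $\tau=1$ and $\|A\|\le1$, so that
\[
B=I-A^*A
\]
is positive semidefinite. We write $(f,f')$ for the scalar product, $\varphi_i$ for the canonical basis vectors and $f(i)$ for the components of $f$.

\subsection{Condition numbers up to $\sqrt2$}

In this subsection, $A$ is injective and its smallest singular value $s$ satisfies $s^2\ge1/2$. Let $f^\dagger$ be the least-squares solution of $Af=g$, and let $f_*$ be any minimiser of (\ref{phi}), with residual $\sigma_*$. To each $f$ we attach the vector
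\[
p(f)=\bigl(B^{1/2}(f-f^\dagger),\ \|Af-g\|\bigr),
\]
which has one more component than $f$. With $\alpha=(1-s^2)/s^2\le1$, we have $B\le\alpha A^*A$. Since also $\|A(f-f^\dagger)\|\le\|Af-g\|$, any two points $f,f'$ with residuals $\sigma,\sigma'$ satisfy
\begin{equation}\label{cone}
(1-\alpha)\sigma\sigma'\le\bigl(p(f),p(f')\bigr)\le(1+\alpha)\sigma\sigma' .
\end{equation}
Thus no two of the vectors $p(f)$ form an obtuse angle. This is where the value $\sqrt2$ enters. The first lemma shows that $p_k=p(f_k)$ moves towards $p_*=p(f_*)$.

\begin{lemma}\label{fejer}
Let $U_k=\|p_*\|^2-\|p_k-p_*\|^2$. For every $k\ge0$,
\begin{align}
U_{k+1}&\ge U_k+2\sigma_k\Delta_{k+1},\label{Uinc}\\
(1+\alpha)\,\sigma_{k+1}(\sigma_k+\sigma_*)&\ge\sigma_k\bigl(\Delta_{k+1}+(1-\alpha)\sigma_*\bigr).\label{onestep}
\end{align}
\end{lemma}
{\em Proof:} We refine the subgradient argument behind (\ref{rate}). Put $r_k=Af_k-g$ and $r_*=Af_*-g$. By (\ref{iter}), the vector
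$f_k-f_{k+1}-A^*r_k=B(f_k-f_{k+1})-A^*r_{k+1}$
is a subgradient of $\mu\sigma_k\|\cdot\|_1$ at $f_{k+1}$. Testing it against $f_*-f_{k+1}$ gives
\[
\bigl(B(f_k-f_{k+1}),f_*-f_{k+1}\bigr)-(r_{k+1},r_*-r_{k+1})\le\sigma_k(\sigma_{k+1}-\sigma_*-\Delta_{k+1}).
\]
As $(r_{k+1},r_*-r_{k+1})\le\sigma_{k+1}(\sigma_*-\sigma_{k+1})$, we obtain
\[
\sigma_k\Delta_{k+1}\le(p_{k+1}-p_k,\ p_*-p_{k+1}).
\]
The right-hand side equals $\frac12(U_{k+1}-U_k-\|p_{k+1}-p_k\|^2)$, which proves (\ref{Uinc}). It is also at most $(p_{k+1},p_k+p_*)-(p_k,p_*)$, so (\ref{onestep}) follows from (\ref{cone}). \QED

These two inequalities give a rate in which $\sigma_{\min}$ does not appear. We state it for a general stepsize. For $\tau=1/\|A\|^2$, the condition $q\ge0$ below means that $\|A\|/s\le\sqrt2$.

\begin{theorem}\label{upper}
Let $A$ be injective with smallest singular value $s$. Assume that $\tau\le1/\|A\|^2$, $q:=2\tau s^2-1\ge0$ and $\sigma_0>0$. Let $\sigma_*$ be the residual of a minimiser and $R=\max\{\sigma_0,\sigma_*\}$. Then the iteration (\ref{iter}) converges to a minimiser and, for $0<\epsilon\le\sigma_0$,
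\begin{equation}\label{count}
\Delta_k<\epsilon\qquad\text{for all}\quad k\ge16\,\frac R\epsilon\,\log\frac{2R}\epsilon .
\end{equation}
Moreover, $\sigma_{\min}\ge\frac14q^3\min\{\sigma_0,\sigma_*\}$.
\end{theorem}
{\em Proof:} After rescaling, $q=(1-\alpha)/(1+\alpha)$. Since $U_k=2(p_k,p_*)-\|p_k\|^2$, (\ref{cone}) gives
\begin{equation}\label{Ubounds}
(1+\alpha)\sigma_k(2q\sigma_*-\sigma_k)\le U_k\le2(1+\alpha)\sigma_k\sigma_* .
\end{equation}
In particular $-2\sigma_k^2\le U_k\le4R\sigma_k$. We also have $U_k\le\|p_*\|^2\le2R^2$.

Suppose that $\Delta_K\ge\epsilon$, so that $\Delta_k\ge\epsilon$ for all $k\le K$. By (\ref{Uinc}), the indices $k\le K$ with $U_k<0$ form a possibly empty initial segment $0,\dots,j-1$. For $k\le j-2$ we have $-2\sigma_k^2+2\epsilon\sigma_k\le U_{k+1}<0$, hence $\sigma_k>\epsilon$, and
\[
\sqrt{-U_k}-\sqrt{-U_{k+1}}\ge\frac{2\epsilon\sigma_k}{2\sqrt{-U_k}}\ge\frac\epsilon{\sqrt2}.
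\]
As $-U_0\le2R^2$, it follows that $j\le1+2R/\epsilon$.

Assume that $K>j$. By (\ref{onestep}), if $k<K$ and $\sigma_k\ge t$ with $0<t\le R$, then $\sigma_{k+1}\ge t\epsilon/(4R)$. The residual at the index $\max\{j-2,0\}$ is at least $\epsilon$. Hence $\sigma_j\ge\epsilon^3/(16R^2)$, and $U_{j+1}\ge\epsilon^4/(8R^2)$ by (\ref{Uinc}). For $j<k<K$, (\ref{Uinc}) and $U_k\le4R\sigma_k$ give $U_{k+1}\ge(1+\epsilon/(2R))U_k$. Since $U_K\le2R^2$,
\[
(K-j-1)\log\Bigl(1+\frac\epsilon{2R}\Bigr)\le4\log\frac{2R}\epsilon .
\]
Using $\log(1+t)\ge4t/5$ on $[0,1/2]$, we find in all cases
\[
K\le2+\frac{2R}\epsilon+\frac{10R}\epsilon\log\frac{2R}\epsilon<\frac{16R}\epsilon\log\frac{2R}\epsilon .
\]
This proves (\ref{count}). The iterates converge by \cite{BDL}, and their limit is a minimiser because $\Delta_k\to0$.

For the last assertion we may assume that $q\sigma_*>0$ and that there is a first index $k_0$ with $\sigma_{k_0}\le q\sigma_*$. If $k_0>0$, then (\ref{onestep}) gives $\sigma_{k_0}\ge q\sigma_*\cdot q/(1+q)\ge q^2\sigma_*/2$. For $k\ge k_0$, the inequality $U_k\ge U_{k_0}$ and (\ref{Ubounds}) give $\sigma_k\ge q\sigma_{k_0}/2$. The bound on $\sigma_{\min}$ follows. \QED

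\begin{remark}
The order of (\ref{count}) is attained at the condition number $\sqrt2$. For $0<\epsilon<1/2$, take $A=\operatorname{diag}(1/\sqrt2,1)$, $g=(1,0)$, $\mu=(1+2\epsilon)/\sqrt2$, $\tau=1$ and $f_0=(2\sqrt2,0)$. Then $f_*=0$ and $\sigma_0=\sigma_*=1$. For $k\ge1$ one finds $\sigma_k=\epsilon(1+\epsilon)^{k-1}$ and $\Delta_k=2\epsilon(1-\sigma_k)$, as long as the former expression is at most $1$. Hence $\Delta_k\ge\epsilon$ for all $k\le\epsilon^{-1}\log(1/(2\epsilon))$.
\end{remark}

\subsection{Construction of the example}
\label{constr}

We now fix rational numbers $s$ and $\theta$ such that
\begin{equation}\label{stheta}
0<s<\theta<1,\qquad \nu:=1-s^2-s\theta>0 .
\end{equation}
Such a $\theta$ exists exactly when $s<1/\sqrt2$. Let $n\ge2$ be even, let $d$ be a perfect square and put
\[
\mu=\theta/\sqrt d,\qquad m_j=d-j+1 .
\]
We assume throughout that $n/d$ is smaller than a suitable constant depending only on $s$ and $\theta$. In particular $d$ is large. The symbol $o(1)$ denotes a quantity that tends to zero with $n/d$, uniformly in all indices.

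The error $f_k-A^{-1}g$ will visit $n$ invariant half-lines in turn. Along the $j$th one it shrinks by a factor $\nu_j$ per step, while the transversal component that leads away from it shrinks by a factor $\beta_j$. For odd $j$ we arrange that $\beta_j=\nu_j$, so that the iterates can only leave through a second-order effect. The even indices provide the freedom needed to keep the data rational.

\begin{lemma}\label{param}
There are rational numbers $0<c_1<\dots<c_n$, each with $O(\log d)$ bits, such that the quantities defined by $\lambda_1=s^2$ and
\[
\lambda_{j+1}=\lambda_j+c_j,\quad t_j=\mu\sqrt{\lambda_j/m_j},\quad
\beta_j=1-\lambda_j-m_jc_j,\quad \nu_j=1-\lambda_j-m_jt_j
\]
have the following properties for $j\le n$:
\begin{itemize}
\item[(a)] $c_j=t_j$ and $\beta_j=\nu_j$ for odd $j$, while $c_j<t_j$ and $\beta_j>\nu_j$ for even $j$;
\item[(b)] $\lambda_j=s^2+o(1)$, both $m_jt_j$ and $m_jc_j$ equal $s\theta+o(1)$, and both $\beta_j$ and $\nu_j$ equal $\nu+o(1)$;
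\item[(c)] $\beta_j-\beta_{j+1}\ge s\theta/(7d)$ for $j<n$.
\end{itemize}
\end{lemma}
{\em Proof:} We have $t_1=s\theta/d$. Any positive choice of $c_j$ gives $t_{j+1}/t_j\ge(1-1/m_j)^{-1/2}\ge1+1/(2d)$, hence $t_{j+1}-t_j\ge s\theta/(2d^2)$. We take $c_j=t_j$ for odd $j$, and $c_j$ in the middle third of $[t_{j-1},t_j]$ for even $j$. This gives (a), and also $c_{j+1}-c_j\ge s\theta/(6d^2)$. Then (c) follows from the identity $\beta_j-\beta_{j+1}=m_{j+1}(c_{j+1}-c_j)$. As long as $\lambda_j\le1$ we have $c_j\le t_j\le2/d$. By induction $\lambda_j\le s^2+2(j-1)/d$, and (b) follows.

It remains to specify $c_j$ for even $j$. As a function of $c_j$, the number $t_{j+1}$ has derivative at least $\theta/(2d)$. It therefore sweeps an interval of length at least $s\theta^2/(12d^3)$, and we choose $c_j$ so that $t_{j+1}$ is an integer multiple of $d^{-4}$. For every odd $i<n$, the numbers $c_i=t_i$, $\lambda_i=d\,m_it_i^2/\theta^2$ and $c_{i+1}=\lambda_{i+2}-\lambda_i-t_i$ are then rational with $O(\log d)$ bits. \QED

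In $\mathbb R^d$, we define
\[
u_j=\sum_{i=j}^d\varphi_i,\qquad w_j=\frac{u_{j+1}}{m_{j+1}}-\varphi_j\quad(j<n),\qquad w_n=\varphi_n-\varphi_{n+1}.
\]
The $w_j$ with $j<n$ are the Helmert contrasts of statistics. The vectors $u_1,w_1,\dots,w_n$ are pairwise orthogonal, and $1\le\|w_j\|^2\le2$. Their span is also the span of $\varphi_1,\dots,\varphi_{n-1},u_n,w_n$. Let $W$ be its orthogonal complement, and let $E$ be a symmetric operator on $W$ with $0\le E\le\nu/4$. We define the symmetric matrix $B$ by
\begin{equation}\label{defB}
Bu_1=(1-s^2)u_1,\qquad Bw_j=\beta_jw_j\quad(j\le n),\qquad B|_W=E .
\end{equation}
Then $0\le B\le1-s^2$. The point of this choice is the identity
\begin{equation}\label{Bu}
Bu_j=(1-\lambda_j)u_j+m_j\sum_{l<j}c_l\varphi_l\qquad(j\le n).
\end{equation}
It follows by induction from $u_{j+1}=(m_{j+1}/m_j)(u_j+w_j)$, using $1-\lambda_j-\beta_j=m_jc_j$ and $m_{j+1}(1-\lambda_j)+\beta_j=m_j(1-\lambda_{j+1})$.

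Let $A$ be any square matrix with $A^*A=I-B$, and let $g=Af^\dagger$, where
\begin{equation}\label{fdag}
f^\dagger(i)=0\quad(i<n),\qquad f^\dagger(i)\ge a>0\quad(i\ge n).
\end{equation}
In terms of $e_k=f_k-f^\dagger$, the iteration reads
\begin{equation}\label{itere}
f_{k+1}=S_{\mu\sigma_k}(f^\dagger+Be_k),\qquad\sigma_k^2=\|e_k\|^2-(e_k,Be_k).
\end{equation}
We call an initial guess \emph{admissible} if $e_0=x_0u_1+\sum_{i=1}^nY_iw_i+\zeta$, where $\zeta\in W$ and
\begin{equation}\label{adm}
\begin{gathered}
0<Y_n\le\dots\le Y_1\le x_0/d^2,\qquad x_0\le2a,\\
\mu\|\zeta\|\le\nu x_0/10,\qquad f^\dagger+E^k\zeta\ge0\quad\text{for all }k\ge0 .
\end{gathered}
\end{equation}
Inequalities between vectors are meant component-wise.

\subsection{Convergence properties of the example}

Fix an admissible initial guess. We say that $e_k$ is in \emph{stage} $j\le n$ if, for some real number $x_k$,
\begin{equation}\label{stage}
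e_k=x_ku_j+\sum_{i=j}^n\beta_i^kY_iw_i+E^k\zeta .
\end{equation}
The next lemma describes one step from such a point.

\begin{lemma}\label{step}
If $e_k$ is in stage $j$, then
\begin{equation}\label{sigma}
\sigma_k^2=\lambda_jm_jx_k^2+\sum_{i=j}^n(\beta_i^kY_i)^2\|Aw_i\|^2+\|AE^k\zeta\|^2,\qquad
\mu\sigma_k\ge m_jt_j|x_k| ,
\end{equation}
and $f_{k+1}(l)=0$ for $l<j$. For $i\ge j$ we have $(Be_k)(i)-\mu\sigma_k=\tilde e(i)$, where
\begin{equation}\label{tilde}
\tilde e=\tilde xu_j+\sum_{l=j}^n\beta_l^{k+1}Y_lw_l+E^{k+1}\zeta,\qquad\tilde x=(1-\lambda_j)x_k-\mu\sigma_k .
\end{equation}
Hence $e_{k+1}(i)=\tilde e(i)$ whenever $f^\dagger(i)+\tilde e(i)\ge0$.
\end{lemma}
{\em Proof:} The vector $u_j$ is orthogonal to the eigenvectors $w_j,\dots,w_n$ and to the invariant subspace $W$. By (\ref{Bu}), $\|Au_j\|^2=\lambda_jm_j$. This gives (\ref{sigma}). For $l<j$ we have $f^\dagger(l)=0$ and $|(Be_k)(l)|=m_jc_l|x_k|\le m_jt_j|x_k|\le\mu\sigma_k$, so this component is thresholded to zero. The remaining assertions follow from (\ref{defB}), (\ref{Bu}) and (\ref{itere}). \QED

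We can now follow the iterates through all the stages and count the steps.

\begin{proposition}\label{tower}
There are indices $0=K_1<K_2<\dots<K_n$ such that $e_k$ is in stage $j$ for $K_j\le k<K_{j+1}$, and in stage $n$ for $k=K_n$. For $k\le K_n$, with $j$ the corresponding stage, we have $f_k\ge0$ and
\begin{equation}\label{inv}
0<x_k\le(1-s^2)^kx_0,\qquad y_k:=\frac{\beta_j^kY_j}{x_k}<1,\qquad
\rho_k:=\frac{\mu\|E^k\zeta\|}{x_k}\le\frac\nu{10}\,2^{-k}.
\end{equation}
Moreover, $K_n\ge\max\{d^3,\Tow(n/2)^2\}$.
\end{proposition}
{\em Proof:} By Lemma \ref{param}(b), we may assume that $\beta_j,\nu_j\in[0.9\nu,1.1\nu]$ and $nt_j/\lambda_j\le\nu/10$. At $k=0$, the relations $f_0\ge0$ and (\ref{inv}) follow from (\ref{adm}). Suppose that $e_k$ is in stage $j<n$ and satisfies (\ref{inv}).

\emph{A step within a stage.} The numbers $\beta_i^kY_i$ are nonincreasing in $i$, and $s^2\le\|Aw_i\|^2\le2$. Hence (\ref{sigma}) yields
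\[
\mu\sqrt{\lambda_jm_j+s^2y_k^2}\le\frac{\mu\sigma_k}{x_k}\le\mu\sqrt{\lambda_jm_j+2ny_k^2}+\rho_k\le m_jt_j+\frac{nt_j}{\lambda_j}\,y_k^2+\rho_k ,
\]
and therefore
\begin{equation}\label{mult}
\nu_j-\frac\nu{10}\bigl(y_k^2+2^{-k}\bigr)\le\frac{\tilde x}{x_k}\le1-\lambda_j-\mu\sqrt{\lambda_jm_j+s^2y_k^2}<\nu_j .
\end{equation}
In particular $\tilde x\ge0.7\nu x_k$, and
\[
\tilde y:=\beta_j^{k+1}Y_j/\tilde x=\beta_jy_kx_k/\tilde x<2 .
\]
For $l<n$, the only negative component of $w_l$ is $w_l(l)=-1$. With the last condition in (\ref{adm}), this gives
\begin{equation}\label{comp}
\tilde e(j)=\tilde x(1-\tilde y),\qquad f^\dagger(i)+\tilde e(i)\ge\tilde x-\beta_{j+1}^{k+1}Y_{j+1}\quad(i>j).
\end{equation}
If $\tilde y<1$, all these numbers are positive. Then $e_{k+1}=\tilde e$ is in stage $j$, with $f_{k+1}\ge0$, $x_{k+1}=\tilde x$ and $y_{k+1}=\tilde y$. The bounds (\ref{inv}) persist, because
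\begin{equation}\label{ratio}
0.7\nu\le x_{k+1}/x_k\le\nu+o(1)\le1-s^2
\end{equation}
and $\|E\|\le\nu/4$. If $\tilde y\ge1$, we end the stage and put $K_{j+1}=k+1$.

\emph{The length of a stage.} The middle upper bound in (\ref{mult}) is smaller than $\beta_j$ and decreases with $y_k$. Thus $y_k$ grows at least geometrically within a stage, and the stage ends after finitely many steps. If $j$ is odd, then $\nu_j=\beta_j$, and (\ref{mult}) gives
\[
\tilde y\le\frac{y_k}{1-(y_k^2+2^{-k})/9}\le y_k\exp\Bigl(\frac{y_k^2+2^{-k}}7\Bigr).
\]
Suppose that such a stage starts with $\bar y:=y_{K_j}\le1/2$. By induction, $\tilde y<2\bar y\le1$ in each of its first $\lfloor1/(2\bar y^2)\rfloor$ steps, since the exponents add up to at most $(2+2)/7<\log2$. Hence
\begin{equation}\label{length}
K_{j+1}>1/(2\bar y^2)\qquad(j\text{ odd}).
\end{equation}
For $j=1$ this shows that $K_2>d^4/2\ge d^3$.

\emph{The passage to the next stage.} Let $K=k+1=K_{j+1}$. We know that $K\ge d^3$, so $K/d\ge\sqrt{dK}$. By Lemma \ref{param}(c), and because $d$ is large,
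\begin{equation}\label{small}
\beta_{j+1}^KY_{j+1}\le\exp\Bigl(-\frac{s\theta K}{7d}\Bigr)\,\tilde y\,\tilde x\le\tfrac12\,2^{-\sqrt K}\,\tilde x .
\end{equation}
By (\ref{comp}), $f_K(i)>0$ and $e_K(i)=\tilde e(i)$ for $i>j$. The number $(Be_k)(j)=(1-\lambda_j-\beta_jy_k)x_k$ is positive, and it is at most $\mu\sigma_k$ because $\tilde e(j)\le0$. Thus $f_K(j)=0$. Deleting the $j$th component turns both $u_j$ and $w_j$ into multiples of $u_{j+1}$. It follows that $e_K$ is in stage $j+1$, with $x_K=\tilde x(1+\tilde y/m_{j+1})$. So (\ref{ratio}) holds again, and (\ref{small}) gives $y_K\le\frac122^{-\sqrt K}$. This completes the induction.

Finally, for odd $j\ge3$, the last bound and (\ref{length}) yield
\[
\sqrt{K_{j+1}}\ge2^{\sqrt{K_j}}\ge2^{\sqrt{K_{j-1}}} .
\]
Since $\sqrt{K_2}\ge2=\Tow(1)$, we obtain $\sqrt{K_n}\ge\Tow(n/2)$. \QED

At this point the iterates are extremely close to the unregularised solution $f^\dagger$. We now show that they leave it again.

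\begin{proposition}\label{escape}
We have $\Phi_\mu(f_k)>\Phi_\mu(f^\dagger)$ for $k\le K_n$, and $\sigma_{K_n}\le2^{-\Tow(n/2)}\sigma_0$. There is an index $L>K_n$ such that $e_k$ is in stage $n$ for $K_n\le k\le L$ and $\Phi_\mu(f_L)<\Phi_\mu(f^\dagger)$. Consequently, $\sigma_{\min}>0$ and the iterates converge to a minimiser.
\end{proposition}
{\em Proof:} The vectors $w_i$ and the elements of $W$ have zero sum. Hence, if $e_k$ is in stage $j$ and $f_k\ge0$,
\begin{equation}\label{cost}
\Phi_\mu(f_k)-\Phi_\mu(f^\dagger)=\sigma_k+\mu m_jx_k .
\end{equation}
This is positive for $k\le K:=K_n$. By (\ref{inv}),
\[
\|e_K\|\le(\sqrt d+\sqrt2+1/\mu)\,x_K\le(3/\theta)\sqrt d\,(1-s^2)^Kx_0 .
\]
Since $K\ge d^3$, $\sigma_0\ge s\sqrt d\,x_0$ and $x_0\le2a$, we get $\sigma_K\le2^{-\sqrt K}\sigma_0$ and $\|e_K\|\le a/8$. This proves the first two assertions.

The vectors $h_k=\beta_n^kY_nw_n+E^k\zeta$ are orthogonal to $u_n$ and have nonincreasing norms. Thus $x_K\le a/8$, and $\|h_k\|\le a/8$ for $k\ge K$. Suppose that $k\ge K$ and that $e_k$ is in stage $n$ with $|x_k|\le a/4$. Then $\mu\sigma_k\le\theta|x_k|+\mu\|h_k\|\le3a/8$, so that $-5a/8\le\tilde x\le a/4$ and $f^\dagger+\tilde e\ge0$. By Lemma \ref{step}, $e_{k+1}$ is in stage $n$, $f_{k+1}\ge0$ and
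\begin{equation}\label{last}
x_{k+1}=(1-\lambda_n)x_k-\mu\sigma_k .
\end{equation}
This continues up to the first index $L$ with $x_L<-a/4$.

Assume that there is no such index. If $x_k$ were positive for all $k\ge K$, then (\ref{sigma}) and (\ref{last}) would give
\[
\mu s\,\beta_n^kY_n\le\mu\sigma_k<x_k\le\nu_n^{k-K}x_K\qquad(k\ge K).
\]
This is impossible, because $n$ is even and so $\nu_n<\beta_n$. Hence $x_k\le0$ for some $k$, and $x_{k+1}<0$ since $\sigma_k>0$. From then on, $|x_k|$ is multiplied at each step by at least
\[
1-\lambda_n+m_nt_n=1+s(\theta-s)+o(1)>1,
\]
which is a contradiction. So $L$ exists, and by (\ref{sigma}) and (\ref{cost})
\begin{align*}
\Phi_\mu(f_L)-\Phi_\mu(f^\dagger)&\le\|h_L\|-|x_L|\sqrt{m_n}\,\bigl(\mu\sqrt{m_n}-\sqrt{\lambda_n}\bigr)\\
&\le\frac a8-\frac a4\sqrt{m_n}\,\bigl(\theta-s+o(1)\bigr)<0 .
\end{align*}
As the cost is nonincreasing, the limit of the iterates differs from $f^\dagger$, the only point of zero residual. By the convergence theorem of \cite{BDL}, this limit is a minimiser. No $\sigma_k$ vanishes, since $f^\dagger$ is a fixed point, and therefore $\sigma_{\min}>0$. \QED

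So far only $A^*A$ has been specified. A standard device makes $A$ itself rational.

\begin{lemma}\label{rational}
Let $G$ be a rational positive definite matrix of order $m$. There is a rational square matrix $A$ of order $4m$, of bit length polynomial in that of $G$, such that $A^*A=G\oplus D$, where $D$ is diagonal with entries in $[1/2,1]$.
\end{lemma}
{\em Proof:} Gaussian elimination gives $G=\Lambda^*\operatorname{diag}(\delta_i)\Lambda$, where the numbers $\delta_i>0$ and the entries of $\Lambda$ are quotients of minors of $G$. By Lagrange's four-square theorem, $\delta_i$ is the squared modulus of a rational quaternion of polynomial bit length. Multiplication by this quaternion is a $4\times4$ matrix $Q_i$ with $Q_i^*Q_i=\delta_iI$. Choose rational numbers $\gamma_i$ of polynomial bit length with $\gamma_i^2\delta_i\in[1/2,1]$. For $f\in\mathbb R^m$ and $f'_1,\dots,f'_m\in\mathbb R^3$, let the $i$th block of $A(f,f'_1,\dots,f'_m)$ be $Q_i\bigl((\Lambda f)(i),\gamma_if'_i\bigr)$. \QED

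We apply this lemma with $g=A(f^\dagger,0)$ and with the additional unknowns initialised at zero. They remain zero along the iteration, and any other value would increase the cost. The iterates, the residuals and the minimisers are thus unaffected.

\begin{theorem}\label{lower}
For every $\kappa>\sqrt2$ there is a constant $\epsilon_0>0$ with the following property. For every $N\ge1$ there are rational data $A,g,\mu,f_0$, of total bit length polynomial in $N$, such that $A$ is square of order $O(N)$, $\|A\|=1$ and $\|A^{-1}\|\le\kappa$, and the iteration (\ref{iter}) with $\tau=1$ behaves as follows:
\begin{itemize}
\item[(i)] it converges to a minimiser $f_*$, with $\sigma_0,\sigma_*\in[\epsilon_0,1]$ and $\|f_0-f_*\|\le3$;
\item[(ii)] $\Phi_\mu(f_k)-\Phi_\mu(f_*)\ge\epsilon_0$ for all $k\le\Tow(N)$;
\item[(iii)] $0<\sigma_{\min}\le2^{-\Tow(N)}$.
\end{itemize}
The implied constants depend only on $\kappa$.
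\end{theorem}
{\em Proof:} Choose rational numbers with $1/\kappa<s<\theta<1/\sqrt2$, so that (\ref{stheta}) holds. Take $n=2N$ and a sufficiently large perfect square $d=O(n)$. Let
\[
E=0,\qquad\zeta=0,\qquad a=x_0=1/\sqrt d,\qquad Y_i=a/d^2,\qquad f^\dagger=\varphi_d+au_n .
\]
This initial guess is admissible, and $\sigma_0=s+o(1)$. The matrix $I-B$ is rational, with extreme eigenvalues $s^2$ and $1$. We have
\[
\Phi_\mu(f^\dagger)=\mu(1+am_n)=\theta+o(1),\qquad
\Phi_\mu(\varphi_d)=a\sqrt{\lambda_nm_n}+\mu=s+o(1).
\]
Thus $\sigma_*\le\Phi_\mu(f_*)\le s+o(1)$ and $\|f_0-f_*\|\le(\sigma_0+\sigma_*)/s\le3$. Furthermore,
\begin{equation}\label{gap}
\theta-s+o(1)\le\Phi_\mu(f^\dagger)-\Phi_\mu(f_*)\le\mu\|f^\dagger-f_*\|_1\le\theta\|f^\dagger-f_*\|\le\frac\theta s\,\sigma_* .
\end{equation}
Assertions (i)--(iii) follow from Propositions \ref{tower} and \ref{escape}, with $\epsilon_0=s(\theta-s)/2$. Lemma \ref{rational} supplies a rational $A$. \QED

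\section{Extension to the zero initial guess}
\label{ext}

An admissible initial guess overshoots $f^\dagger$, and one might hope that the usual choice $f_0=0$ avoids such points. We now add one unknown and choose $E$ so that the iteration started at zero reaches an admissible point in two steps. In the first step, thresholding a skewed vector of zero mean creates a positive mean. In the second, the additional unknown activates the components $1,\dots,n-1$ and returns to zero.

Let $\theta$ be a small rational number and $s=\theta/3$. Let $n$ be a multiple of $6$ and put
\[
d=n^{12},\qquad\mu=\theta n^{-6},\qquad\eta=n^{-4}.
\]
We fix $\theta$ below a suitable absolute constant and then take $n$ large in terms of $\theta$. In this section, the constants implied by $O(\cdot)$ are absolute.

Let $\xi\in\mathbb R^d$ be equal to $2$ on the first third of the indices $n,\dots,d-4$, to $-1$ on the other two thirds, and to $0$ elsewhere. The vectors
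\[
v=\varphi_{d-3}-\varphi_{d-2},\qquad v'=\varphi_{d-1}-\varphi_d,\qquad\omega=v+\xi/\sqrt d
\]
belong to $W$, and $2\le\|\omega\|^2\le4$. In (\ref{defB}) we take
\[
E=4\theta\,\omega\omega^*+\eta\,v'v'^* .
\]
Its eigenvectors $\omega$ and $v'$ have disjoint supports. The eigenvalue of $\omega$ lies in $[8\theta,16\theta]$ and that of $v'$ is $2\eta$, so $0\le E\le\nu/4$. We put
\[
f^\sharp=\varphi_{d-3}+2\varphi_{d-2}+\varphi_{d-1}+2\varphi_d,\qquad
f^\dagger=f^\sharp+\frac\mu2u_n-Yw_n,\qquad Y=\mu/d^3 .
\]
Then (\ref{fdag}) holds with $a=\mu/3$.

The additional unknown is called $z$. Let $b\in\mathbb R^d$ be a vector, to be chosen below, which is supported on $\{1,\dots,n-1\}$ and satisfies $|b(l)|\le1/(2n^2)$. On the pairs $(z,f)\in\mathbb R\times\mathbb R^d$ we use the matrix
\[
\widehat B=\begin{pmatrix}\eta+n^{-3}&(\eta v'+b)^*\\ \eta v'+b&B\end{pmatrix}.
\]

\begin{lemma}\label{spectrum}
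The matrix $\widehat B$ is singular, and $0\le\widehat B\le1-s^2/4$.
\end{lemma}
{\em Proof:} Let $P$ be the orthogonal projection onto $W^\perp$. This subspace contains $b$, and $B\ge1/2$ on it. The quadratic form of $\widehat B$ at $(z,e)$ is therefore at least
\[
\eta\bigl(z+(v',e)\bigr)^2+4\theta(\omega,e)^2+n^{-3}z^2+2z(b,Pe)+\tfrac12\|Pe\|^2 ,
\]
which is nonnegative because $\|b\|^2\le n^{-3}/4$. The upper bound follows from $\|\widehat B\|\le\|B\|+o(1)$. The kernel contains $(0,e)$ for every $e\in W$ orthogonal to $\omega$ and $v'$. \QED

Let now $A$ be a square matrix with $A^*A=I-\widehat B$, and let $g=A(0,f^\dagger)$. Then $\|A\|=1$ and $\|A^{-1}\|\le2/s$. We denote by $(z_k,f_k)$ the iterates started at zero, and we keep the notation $e_k=f_k-f^\dagger$.

\begin{proposition}\label{launch}
One can choose $b$ rational, with $O(\log d)$ bits per component, so that $z_2=0$, $\sigma_2\le1$ and $f_2$ is admissible in the sense of (\ref{adm}). Moreover $3\le\|g\|\le4$.
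\end{proposition}
{\em Proof:} \emph{First step.} We have $(\xi,f^\dagger)=(b,f^\dagger)=0$ and $(\omega,f^\dagger)=(v',f^\dagger)=-1$. Hence, with $\bar a=\mu/2+6/m_n$,
\[
Bf^\dagger=\bar aBu_n-\beta_nYw_n-4\theta\omega-\eta v' .
\]
It follows that $\|g\|=\sigma_0=\sqrt{10}+O(\theta)$. The vector to be thresholded at the level $\mu\sigma_0$ is $(\eta,f^\dagger-Bf^\dagger)$, and
\[
f^\dagger-Bf^\dagger=f^\sharp+4\theta v+\eta v'+4\mu\xi+\psi,\qquad
\psi=\frac\mu2u_n-\bar aBu_n-(1-\beta_n)Yw_n .
\]
By (\ref{Bu}) and Lemma \ref{param}(b), all the components of $\psi$ are $O(\theta^2\mu)$, and the last four are equal. Since $\sqrt{10}<4$, we obtain $z_1=\eta-\mu\sigma_0=(1+o(1))\eta$, $f_1(l)=0$ for $l<n$, and
\[
f_1(i)=\mu\bigl(4\xi(i)-\sigma_0\sign\xi(i)\bigr)+\psi(i)\qquad(n\le i\le d-4).
\]
On the last four indices, $e_1$ equals $4\theta v+\eta v'$ plus a constant of size $O(\mu)$. Over the indices $n,\dots,d-4$, the mean of $\xi$ is $0$ and the mean of $\sign\xi$ is $-1/3$. Also $e_1(n)-e_1(n+1)=2\beta_nY$. Therefore
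\[
e_1\in\bar xu_n+\beta_nYw_n+W,\qquad\bar x=\mu\Bigl(\frac{\sqrt{10}}3-\frac12+O(\theta)\Bigr),\qquad\|e_1\|=O(\theta).
\]
Furthermore $(v',e_1)=2\eta$ and $(\omega,e_1)=8\theta+(\xi,f_1)/\sqrt d\ge8\theta$. Thus $\|e_1\|\ge4\theta$ and $2s\theta\le\sigma_1=O(\theta)$. None of $z_1$, $e_1$, $\sigma_1$ depends on $b$, because $f^\dagger$ and $e_1$ vanish on the support of $b$.

\emph{Second step.} We now threshold $(0,f^\dagger)+\widehat B(z_1,e_1)$ at the level $\mu\sigma_1\ge2s\theta^2n^{-6}$. Its $z$-component is $(\eta+n^{-3})z_1+2\eta^2=O(n^{-7})$, so $z_2=0$. Define
\begin{equation}\label{zeta}
x=(1-\lambda_n)\bar x-\mu\sigma_1,\qquad\zeta=4\theta(\omega,e_1)\,\omega+\eta(2\eta+z_1)\,v' .
\end{equation}
As $\sqrt{10}/3-1/2=0.554\ldots$, we have $0.5\mu\le x\le0.6\mu$. Also $\|\zeta\|=O(\theta^2)$, and $\zeta(i)=O(\theta\mu)$ for $i\le d-4$. Because $\omega$ and $v'$ are eigenvectors with disjoint supports,
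\begin{equation}\label{dom}
|(E^k\zeta)(i)|\le|\zeta(i)|\le f^\dagger(i)\qquad\text{for all }i\text{ and }k\ge0 .
\end{equation}
On the indices $i\ge n$, the vector to be thresholded exceeds $\mu\sigma_1$ by $f^\dagger+xu_n+\beta_n^2Yw_n+\zeta$, which is positive there. So $e_2$ coincides with $xu_n+\beta_n^2Yw_n+\zeta$ on these indices. On the others,
\[
e_2(l)=S_{\mu\sigma_1}\bigl(m_nc_l\bar x+z_1b(l)\bigr)\qquad(l<n).
\]

\emph{Choice of $b$.} The vector $\bar u=u_1+d^{-2}\sum_{i<n}(1-i/n)w_i$ has components $1+o(1)$ and is constant on the indices $i\ge n$. Put $x'=x/\bar u(n)$ and, provisionally,
\[
b(l)=\frac{x'\bar u(l)+\mu\sigma_1-m_nc_l\bar x}{z_1}=O(\theta n^{-2})\qquad(l<n).
\]
Then $e_2=x'\bar u+\beta_n^2Yw_n+\zeta$. For this vector, the inequalities $Y_n\le\dots\le Y_1\le x_0/d^2$ in (\ref{adm}) hold with margins at least $x'/(2nd^2)$, which is of order $\theta n^{-31}$.

We finally round each $b(l)$ to the nearest multiple of $d^{-5}$. The bound $|b(l)|\le1/(2n^2)$ still holds. The vector $e_2$ changes by an element of the span of $u_1,w_1,\dots,w_{n-1}$ of norm at most $d^{-4}=n^{-48}$, and its coefficients on these orthogonal vectors change by no more than this. Hence the inequalities survive. The other conditions in (\ref{adm}) follow from $x_0=(1+o(1))x$, $\|\zeta\|=O(\theta^2)$ and (\ref{dom}). Lastly, $\sigma_2\le\|e_2\|=O(\theta)$. \QED

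It remains to check that the additional unknown does not interfere afterwards.

\begin{theorem}\label{zero}
There are absolute constants $\kappa_0$ and $\epsilon_0>0$ with the following property. For every $N\ge1$ there are rational data $A,g,\mu$, of total bit length polynomial in $N$, with $A$ square, $\|A\|=1$, $\|A^{-1}\|\le\kappa_0$ and $3\le\|g\|\le4$, such that the iteration (\ref{iter}) with $\tau=1$ and $f_0=0$ converges to a minimiser with residual $\sigma_*\ge\epsilon_0$, while
\[
\Phi_\mu(f_k)\ge2\min\Phi_\mu\quad\text{for all }k\le\Tow(N),\qquad0<\sigma_{\min}\le2^{-\Tow(N)} .
\]
\end{theorem}
{\em Proof:} Take $n\ge2N$ sufficiently large, with $n$ at most a constant multiple of $N$, and choose $b$ as in Proposition \ref{launch}. Whenever $z_k=0$, the residual $\sigma_k$ and the vector $f_{k+1}$ are given by (\ref{itere}), and $z_{k+1}=0$ provided that
\begin{equation}\label{silent}
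|(b,e_k)|+\eta|(v',e_k)|\le\mu\sigma_k .
\end{equation}
We verify (\ref{silent}) along the trajectory of (\ref{itere}) that starts at $f_2$, renumbered from zero, up to the index $L$ of Proposition \ref{escape}.

By (\ref{stage}) and (\ref{inv}), $|e_k(l)|\le2|x_k|$ for $l<n$, and these components vanish in stage $n$. With (\ref{sigma}) and Lemma \ref{param}(b), this gives
\[
|(b,e_k)|\le|x_k|/n\le m_jt_j|x_k|/2\le\mu\sigma_k/2 .
\]
Next, (\ref{zeta}) shows that $0<(v',\zeta)\le6\eta^2$ and $(\omega,\zeta)\ge64\theta^2$. The projection of $e_k$ on $W$ is $E^k\zeta$, and $v'$ has a smaller eigenvalue than $\omega$. Since $(\omega,e_k)\le2\|e_k\|\le2\sigma_k/s$, we get
\[
\eta|(v',e_k)|\le\frac{6\eta^3}{64\theta^2}\,(\omega,e_k)\le\frac{n^{-12}}{s\theta^2}\,\sigma_k\le\frac{\mu\sigma_k}2 .
\]
This proves (\ref{silent}).

By Propositions \ref{tower} and \ref{escape} and the monotonicity of the cost, the cost of the enlarged problem stays above $\Phi_\mu(0,f^\dagger)$ for at least $\Tow(N)$ steps and eventually falls below this value. On the way, the residual drops to at most $2^{-\Tow(N)}$. As at the end of the proof of Proposition \ref{escape}, the iterates converge to a minimiser and $\sigma_{\min}>0$. Finally,
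\[
\Phi_\mu(0,f^\dagger)=\frac{\theta^2}2+o(1),\qquad
\Phi_\mu(0,f^\sharp)=\frac\mu2\sqrt{\lambda_nm_n}+o(1)=\frac{\theta^2}6+o(1).
\]
Hence $\Phi_\mu(0,f^\dagger)\ge2\min\Phi_\mu$. The argument of (\ref{gap}) gives $\theta^2/4\le\mu\sqrt{d+1}\,\|A^{-1}\|\sigma_*\le7\sigma_*$. Lemma \ref{rational} completes the proof, with $\kappa_0=6/\theta$ and $\epsilon_0=\theta^2/28$. \QED

\section{Concluding remarks}
\label{concl}

The problems constructed above are not hard in themselves. Their matrices have bounded condition number, so ISTA for the corresponding Lasso is a contraction with a ratio independent of $N$. Smoothing the residual as in \cite{Nesterov} also reaches a fixed accuracy for (\ref{phi}) in a number of steps independent of $N$. The delay comes from tying the threshold to a residual that can become arbitrarily small. This is an argument for bounding the noise estimate from below, as is done in \cite{Ndiaye}, even when the minimiser is far from fitting the data exactly.

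Our lower bounds are worst-case statements in exact arithmetic. They rely on the equalities $\beta_j=\nu_j$, and we make no claim about typical data or floating-point computations. They show that, above the condition number $\sqrt2$, the quantity $\sigma_{\min}$ in (\ref{rate}) cannot be traded for the initial and final residuals, even at the price of a factor given by any fixed number of exponentials of the input length. Since groups may consist of single variables, the same limitation applies to the group version of the algorithm in \cite{BDL,Bunea}.

Two questions remain open. The value $\sqrt2$ is sharp when the initial guess is arbitrary, but we have not determined the smallest constant $\kappa_0$ for which Theorem \ref{zero} holds. We have also not considered the stepsizes between $1/\|A\|^2$ and $2/\|A\|^2$, for which \cite{BDL} proves convergence without a rate.

\end{document}
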